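# A Polynomial Barrier for Model Provenance Sets Built from Target Distances in Random Fine-Tuning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A model provenance set should contain every source of a target model with probability $1-\alpha$, and little else. Existing guarantees assume that the sources stand out from the other candidates in similarity to the target. We determine what is achievable when the candidates are the target's own family. We model the family as a random tree of $M$ anonymous models, grown by affine preferential attachment of strength $\theta\in[0,1)$, with i.i.d. positive integer edge lengths of finite variance. The target is the next model derived, and it has order $\log M$ sources. For procedures that see only the exact tree distances to the target, the least expected number of false inclusions at fixed $\alpha$ is
$$\exp\big(\gamma\log M+\sigma z_{1-\alpha}\sqrt{\log M}+o(\sqrt{\log M})\big).$$
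The constants are explicit, and $\gamma\ge 0.567\ldots$ for every choice of parameters. If fine-tuning is a stationary reversible Markov step, the same lower bound holds for thresholding any pairwise fingerprint. Exact distances to a fixed number $r\ge1$ of random candidates lower the cost. It becomes $M^\theta$ up to logarithmic factors when $\alpha<(1-\theta)/(r+1-\theta)$, and $O(1)$ when $\alpha$ exceeds this value.

## 1 Introduction

Open language models are fine-tuned repeatedly, and the results form large family trees (Laufer et al., 2025). An auditor who examines a target model wants to know which earlier models it descends from. A common approach scores each candidate against the target and reports the most similar ones (Nikolic et al., 2025; Zhang et al., 2025). Qiu et al. (2026) gave this task a statistical objective: cover all sources at a prescribed confidence level with as small a set as possible. Their Model Provenance Set (MPS) meets the objective asymptotically when the non-sources are exchangeable and the sources are separated from them.

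However, separation is doubtful inside a family. A sibling is two fine-tuning steps from the target and is not a source, whereas a great-grandparent is three steps away and is one. Qiu et al. observe that coverage collapses when most negative candidates come from the target's family. They suggest adding unrelated models to the pool, and they ask for statistics and similarity measures that work on deeper lineages. This leaves open how far such remedies can go.

In this paper, we answer the question for random fine-tuning trees. The cost of coverage is governed by the descendants of a source partway along the lineage. Polynomially many of them lie exactly as far from the target as its oldest sources do. More prompts cannot separate these models, but a few comparisons between candidates can.

Our contributions, all within the model of Section 2, are as follows:

1. We find the optimal number of false inclusions for procedures based on distances to the target, to second order on the logarithmic scale. The exponent is never below the omega constant $\Omega=0.56714\ldots$, which solves $\Omega=e^{-\Omega}$.
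2. We extend the lower bound to every procedure on the prompt-level score matrix under exchangeable additive noise. We also extend it to every thresholded pairwise score under stationary reversible fine-tuning.
3. We give a procedure with finite-sample coverage and a bounded expected number of false inclusions, using exact distances to a few random *anchor* models. Apart from one boundary case, no procedure achieves this with fewer random anchors.

## 2 Problem Formulation

Section 2.1 defines the model family, and Section 2.2 states the inference problem. Earlier work is reviewed in Appendix A.

### 2.1 Definition of a model family

Fix $\theta\in[0,1)$ and a positive integer-valued random variable $\xi$ with $\mathbb E\xi^2<\infty$. The parameter $\theta$ controls how strongly popular models attract further derivatives. The variable $\xi$ is the size of one fine-tuning step.

**Definition 2.1 (Fine-tuning tree).** *The tree $T_1$ consists of the root $1$, the base model. Given $T_n$, vertex $n+1$ chooses parent $v$ with probability*
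$$\frac{w_n(v)}{n-\theta},\qquad w_n(v)=1-\theta+\theta\cdot\#\{\text{children of }v\text{ in }T_n\}.$$
*Edge lengths are i.i.d. copies of $\xi$, independent of these choices, and $d$ is the path distance. The candidates are $1,\dots,M$ and the target is $g=M+1$. The source set $\mathcal M^*$ consists of the ancestors of $g$.*

The case $\theta=0$ is uniform attachment, and $\theta=1/2$ is the plane-oriented version of linear preferential attachment. Lemma B.1 gives $\mathbb E|\mathcal M^*|=(1-\theta)\log M+O(1)$.

The distance $d$ represents an ideal fingerprint. For example, suppose the base model draws its answer to each prompt from a nondegenerate prompt-specific law. Suppose each unit of fine-tuning redraws that answer from the same law with probability $1-\rho\in(0,1)$. The expected next-token disagreement of two models is then proportional to $1-\rho^{d}$. Knowing $d$ corresponds to having unlimited prompts.

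### 2.2 Provenance set inference problem

Candidates are presented under names given by an independent uniformly random permutation, so release dates and model cards are unavailable. Anchors $h_1,\dots,h_r$ are drawn uniformly without replacement from the candidates, independently of everything else.

**Definition 2.2 (Anchored procedure).** *An $r$-anchor procedure receives, for each named candidate $v$, the signature*
$$\big(d(g,v),\,d(h_1,v),\dots,d(h_r,v)\big),$$
*and returns a set $\hat{\mathcal M}$ of candidates. It may be randomized and may know $\theta$ and the law of $\xi$. When $r=0$ we call it target-only.*

Following the objective of Qiu et al. (2026, Eq. (5)), we define for $\alpha\in(0,1)$
$$F_r(M,\alpha)=\inf\Big\{\mathbb E|\hat{\mathcal M}\setminus\mathcal M^*|:\ \Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha\Big\},\tag{1}$$
where the infimum is over $r$-anchor procedures. Coverage is averaged over the tree. Lower bounds on (1) therefore also apply to procedures that cover on every tree.

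## 3 Main Results

We first solve the target-only problem (Section 3.1), then treat noisy and general scores (Section 3.2), and finally add anchors (Section 3.3). In all limits $M\to\infty$, while $\theta$, $\alpha$, $r$ and the law of $\xi$ are fixed.

### 3.1 The optimal target-only provenance set

Let
$$\kappa=(1-\theta)\,\mathbb E\xi,\qquad \psi(s)=\theta+(1-\theta)\,\mathbb Ee^{-s\xi}.$$
Since $\psi$ decreases from $\psi(0)=1$, the equation $\kappa\lambda=\psi(\lambda)$ has a unique solution $\lambda>0$. Define
$$\gamma=\kappa\lambda,\qquad \nu=-\psi'(\lambda),\qquad u=\frac{\nu}{\kappa+\nu},\qquad \sigma^2=\lambda^2(1-\theta)\,u\,\mathbb E\xi^2.\tag{2}$$
Write $z_{1-\alpha}$ for the standard normal quantile. Let $\mathcal B=\{v\le M:d(g,v)\le d(g,1)\}$ be the smallest ball around the target that contains all sources.

**Theorem 3.1 (Optimal size).** *We have*
$$\log F_0(M,\alpha)=\gamma\log M+\sigma z_{1-\alpha}\sqrt{\log M}+o(\sqrt{\log M}).\tag{3}$$
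*This expansion is attained by returning a deterministic number of the candidates nearest to $g$. Moreover, $(\log|\mathcal B|-\gamma\log M)/\sqrt{\log M}$ converges in distribution to $N(0,\sigma^2)$.*

**Corollary 3.1 (Smallest exponent).** *For every $\theta$ and $\xi$ in Section 2.1, $\Omega\le\gamma<1$ and $\gamma>\theta$. We have $\gamma=\Omega$ exactly when $\theta=0$ and $\xi$ is constant.*

With unit steps, uniform attachment gives $(\gamma,\sigma)\approx(0.567,0.341)$, and $\theta=1/2$ gives $(0.639,0.422)$. Lowering the confidence level changes only the second term of (3). Even 1% coverage costs $M^{\gamma+o(1)}$ false inclusions.

The exponent comes from a trade-off. A source born at time $M^x$ has about $M^{1-x}$ descendants and lies at distance about $\kappa x\log M$ from the base model. Its descendants within that distance of it belong to $\mathcal B$. Older sources have more descendants but a smaller allowed radius, and the count peaks at $x=u$. The Gaussian term is the fluctuation in the depth of the source born near time $M^u$.

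### 3.2 Noisy scores and arbitrary fingerprints

The next theorem covers two ways of trying to improve on MPS. Part (a) allows any test statistic, and part (b) allows any similarity measure.

**Theorem 3.2 (Persistence of the barrier).** *In each setting below, coverage at least $1-\alpha$ implies*
$$\log\mathbb E|\hat{\mathcal M}\setminus\mathcal M^*|\ge\gamma\log M+\sigma z_{1-\alpha}\sqrt{\log M}-o(\sqrt{\log M}).$$

*(a) The procedure is any randomized function of the score matrix $L_{v,t}=\mu(d(g,v))+e_{v,t}$, $t\le N$, with columns indexed by the random names. The function $\mu$ and the number of prompts $N$ are arbitrary. The noise rows $(e_{v,t})_v$ are i.i.d. exchangeable vectors, independent of the tree and the names.*

*(b) Each vertex $v$ carries a model $f_v$ in a standard Borel space. Given the tree, these form a Markov process: $f_1\sim\pi$, and an edge of length $x$ applies $\mathsf P^x$, where the kernel $\mathsf P$ is reversible with respect to $\pi$. The procedure returns $\{v:\mathcal L(f_g,f_v)\le\tau\}$, for any measurable real score $\mathcal L$ and any data-dependent threshold $\tau$.*

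In setting (a), candidates with equal values of $\mu$ have exchangeable scores given the tree. This is Assumption 3.1 of Qiu et al., so the bound applies to MPS and its variants with that assumption intact. Setting (b) includes weight-based and output-based fingerprints, as well as any fixed pairwise classifier applied to one candidate at a time. It also includes the redrawing model of Section 2.1 with any finite number of prompts.

### 3.3 Provenance set construction from anchors

For an anchor $h$ and a candidate $v$, put
$$y_h(v)=\tfrac12\big(d(g,v)+d(g,h)-d(h,v)\big).$$
This is the distance from $g$ to the vertex at which $v$ joins the path from $g$ to $h$. In particular, $v$ lies on the path exactly when $y_h(v)=d(g,v)$. The path climbs through sources and then descends towards $h$. We trim the descending part by counting the candidates beyond each vertex.

**Algorithm 1 (Trimmed anchor paths).** Given $\varepsilon\in(0,1)$, return every candidate $v$ for which some anchor $h$ satisfies
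$$y_h(v)=d(g,v)\qquad\text{and}\qquad\#\{w\le M:y_h(w)\ge y_h(v)\}\ge\varepsilon M.$$

With sorting, this takes $O(rM\log M)$ operations. Define
$$p_r=\frac{1-\theta}{r+1-\theta},\qquad D_M=\begin{cases}M^\theta,&\theta>0,\\ \log M,&\theta=0.\end{cases}$$

**Theorem 3.3 (Anchor threshold).** *Let $r\ge1$.*

*(a) For every $M\ge r$, Algorithm 1 satisfies*
$$\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-p_r-r\varepsilon,\qquad \mathbb E|\hat{\mathcal M}\setminus\mathcal M^*|\le C_\theta\, r\log(e/\varepsilon),$$
*where $C_\theta$ depends only on $\theta$. Hence $F_r(M,\alpha)=O(1)$ if $\alpha>p_r$.*

*(b) If $\alpha<p_r$, there are constants $c,C>0$ such that, for all large $M$,*
$$c\,D_M\le F_r(M,\alpha)\le M^\theta(\log M)^C.$$

For example, take $\theta=1/2$, unit steps and 95% coverage. The optimal number of false inclusions is $M^{0.639\ldots+o(1)}$ with no anchor. It is $M^{1/2+o(1)}$ with one to nine anchors, and $O(1)$ with ten. Since $p_r\le1/(r+1)$, twenty anchors suffice at this level for every $\theta$ and $\xi$.

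The proofs are in Appendix B.

## 4 Discussion

**Comparison with separable pools.** Under the ordering in Qiu et al. (2026, Eq. (4)), the ball $\mathcal B$ equals the source set. In a fine-tuning tree it has $M^{\gamma+o(1)}$ members, of which only order $\log M$ are sources. Their theorems assume separation and are unaffected. Theorem 3.1 measures what is lost when the pool is an entire family.

**Adding unrelated models.** Suppose models from other families are added, at infinite distance from the target. A target-only procedure can simulate these entries itself, so the lower bound in (3) persists, with $M$ counting family members. Padding may help a particular procedure regain coverage, but it cannot reduce the necessary number of false inclusions.

**Cost of anchors.** For output-based fingerprints, the auditor already holds every candidate's responses. Comparing them with an anchor needs no further model queries. Anchors also need no lineage labels, unlike reference models that must be known to be unrelated.

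## 5 Conclusion

In random fine-tuning trees, covering a logarithmic number of sources from target distances alone costs polynomially many false inclusions. We found the exponent, its minimum $\Omega$, and the second-order dependence on the confidence level. Exact distances to enough random anchors reduce the cost to a constant.

**Limitations and further work.** The results are theoretical, and (3) is asymptotic. The model excludes merges and missing intermediate models, and the upper bounds use exact distances. Reversibility is an idealization, since Laufer et al. (2025) find directed drift in model metadata. Theorem 3.2(b) concerns threshold rules and does not cover procedures that exploit correlations between candidates' scores. The boundary case $\alpha=p_r$ and adaptively chosen anchors remain open.

## A Related Work

**Model provenance.** MPS adapts the elimination scheme of Hansen et al. (2011), and it is the closest work to ours in its objective. Wu et al. (2026) report that relatives can outrank the documented parent in dense pools. Horwitz et al. (2025) and Ogawa et al. (2026) reconstruct model trees, and Li et al. (2026) infer the direction of derivation within a family. We know of no earlier lower bound on the size of a provenance set in a growing family.

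**Root finding.** When the whole unlabelled tree is observed, its root has confidence sets of size independent of the number of vertices (Bubeck et al., 2017; Crane & Xu, 2021; Addario-Berry et al., 2024). Devroye et al. (2026) allow spurious edges. Our procedures see only $r+1$ columns of the distance matrix, and we quantify the effect of this restriction. The use of subtree sizes in Algorithm 1 follows Bubeck et al., as does the idea of hiding the root among indistinguishable vertices.

**Profiles of random trees.** The number of vertices at a given depth from the root is well understood (Fuchs et al., 2006; Sénizergues, 2021). We borrow exponential tilting and additive martingales from this literature and from Biggins (1992). Lemma B.1 is classical; for part (a), see Devroye (1988) and Dobrow & Smythe (1996). Lemmas B.2–B.4 are versions of standard profile estimates with edge lengths. The new estimates are Propositions B.1 and B.2, where the ball is centred at the target and its radius is the target's own depth.

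## B Proofs

Write $\ell=\log M$ and $H_v=d(1,v)$. Let $n_k$ be the size of the subtree of $k$ in $T_M$, including $k$. Put
$$I_k=\mathbf 1\{k\in\mathcal M^*\},\qquad q_k=\frac{1-\theta}{k-\theta}.$$
A *branch* is the subtree of a child of the root. Constants $c,C>0$ never depend on $M$, $n$, $j$ or $k$, and "w.h.p." means with probability tending to one. Rescaling lengths changes none of $F_r$, $\gamma$ and $\sigma$. We therefore assume that the support of $\xi$ has greatest common divisor one.

### B.1 Structure of the tree

**Lemma B.1.**

*(a) For each $j$, the events that $k$ is an ancestor of $j$, for $k<j$, are independent with probabilities $q_k$.*

*(b) Given $T_k$ and $n_k$, the subtree of $k$ in $T_M$, labelled by birth order, is distributed as $T_{n_k}$. Moreover,*
$$\Pr(I_k=1\mid T_M)=\frac{n_k-\theta}{M-\theta}\le\frac{n_k}M,\qquad \mathbb En_k^2\le C_\theta(M/k)^2.$$

*(c) Given their vertex sets, the branches of $T_n$ are independent fine-tuning trees. For each $i$, the $i$-th branch holds a positive limiting fraction of the vertices, almost surely. Any $r+1$ specified non-root vertices share a branch with probability $p_r$.*

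*(d) For fixed $k$, the number of children of $k$ in $T_M$, divided by $D_M$, has an almost surely positive limit.*

*Proof.* A subtree with $a$ vertices has total weight $a-\theta$. Vertex $n+1$ thus joins it with probability $(a-\theta)/(n-\theta)$. Given that it joins, it attaches by the rule of Definition 2.1 for a tree of size $a$. This proves the distributional claims in (b) and (c), and the formula for $I_k$.

Let $Y_n$ be the weight of the subtree of $k$ in $T_n$, so that $Y_k=1-\theta$. A one-step calculation shows that
$$\frac{Y_n}{n-\theta}\qquad\text{and}\qquad\frac{Y_n(Y_n+1)}{(n-\theta)(n+1-\theta)}$$
are martingales for $n\ge k$. The second gives the moment bound. The first shows that, given $T_k$, vertex $k$ is an ancestor of any specified $j>k$ with probability $q_k$. Vertices $k_1<\dots<k_i$ are all ancestors of $j$ exactly when each is an ancestor of the next and $k_i$ is an ancestor of $j$. Conditioning successively on $T_{k_i},\dots,T_{k_1}$ gives probability $q_{k_1}\cdots q_{k_i}$, which proves (a).

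The branches partition $\{2,3,\dots\}$ as a Chinese restaurant process with discount $\theta$ and concentration $1-\theta$. We use three facts about this process (Pitman, 2006, Sections 3.2–3.3). The partition is exchangeable. Every block has a positive limiting frequency almost surely. The number of blocks at time $n$, divided by $D_n$, has an almost surely positive limit.

By exchangeability, $r+1$ specified vertices share a block with probability $\prod_{i=1}^r(i-\theta)/(i+1-\theta)=p_r$. This completes (c). Finally, $Y_n$ is a Pólya urn, so $n_k/M$ has an almost surely positive limit. Applying the third fact inside the subtree of $k$ gives (d). □

For $k\in\mathcal M^*$, let $\xi_k$ be the length of the edge leaving $k$ towards $g$. For other $k$, let $\xi_k$ be an independent copy of $\xi$. By (a),
$$\Lambda(x)=\sum_{k\le x}I_k\xi_k\qquad(x\le M)$$
has independent summands, and $H_k=\Lambda(k-1)$ for each source $k$. For $x\ge1$, its mean is $\kappa\log x+O(1)$ and its variance is $(1-\theta)\mathbb E\xi^2\log x+O(1)$. Since $\mathbb E\xi^2<\infty$, Lindeberg's theorem gives
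$$G_M:=\lambda\big(\Lambda(M^u)-\kappa u\ell\big),\qquad G_M/\sqrt\ell\ \Rightarrow\ N(0,\sigma^2).\tag{4}$$

### B.2 Profile estimates

**Lemma B.2.** *Fix $s>0$ and let $V_n(s)=\sum_{v\le n}e^{-sH_v}$. Then $\mathbb Ee^{-sH_j}\asymp j^{\psi(s)-1}$ and $\mathbb EV_n(s)^2\le Cn^{2\psi(s)}$.*

*Proof.* Write $\psi=\psi(s)\in(0,1)$. Lemma B.1(a) gives
$$\mathbb Ee^{-sH_j}=\prod_{k<j}\Big(1-\frac{1-\psi}{k-\theta}\Big)\asymp j^{\psi-1}.$$
Let $W_n=\sum_vw_n(v)e^{-sH_v}\ge(1-\theta)V_n(s)$. If vertex $n+1$ attaches to $v$ by an edge of length $\xi$, then
$$W_{n+1}-W_n=e^{-sH_v}\big(\theta+(1-\theta)e^{-s\xi}\big)\in[0,1].$$
Given $T_n$, this increment has mean $\psi W_n/(n-\theta)$. Hence $\mathbb EW_n\le Cn^\psi$ and
$$\mathbb EW_{n+1}^2\le\Big(1+\frac{2\psi}{n-\theta}\Big)\mathbb EW_n^2+Cn^{\psi-1}.$$
Divide by $\prod_{k\le n}(1+2\psi/(k-\theta))\asymp n^{2\psi}$ and use $\sum_n n^{-\psi-1}<\infty$. □

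**Lemma B.3.** *Let $\tilde P_j(x)=e^{-\lambda x}\Pr(H_j=x)/\mathbb Ee^{-\lambda H_j}$. For each $B>0$ there is $c>0$ such that $\tilde P_j(x)\ge c/\sqrt{\log j}$ for all large $j$ and all integers $x$ with $|x-\nu\log j|\le B\sqrt{\log j}$.*

*Proof.* Put $\varphi=\mathbb Ee^{-\lambda\xi}$. Then $\tilde P_j$ is the law of $\sum_{k<j}\tilde I_k\tilde\xi_k$, with all variables independent. Here $\Pr(\tilde\xi_k=x)=e^{-\lambda x}\Pr(\xi=x)/\varphi$, and $\tilde I_k$ is Bernoulli with mean
$$\tilde q_k=\frac{q_k\varphi}{1-q_k+q_k\varphi}=\frac{(1-\theta)\varphi}{k}+O(k^{-2}).$$
The sum has mean $\nu\log j+O(1)$ and variance $\psi''(\lambda)\log j+O(1)$. It is asymptotically normal by Lindeberg's theorem.

Let $\chi$ be the characteristic function of $\tilde\xi_k$. The divisor assumption gives $1-\operatorname{Re}\chi(t)\ge ct^2$ for $|t|\le\pi$. Also,
$$|1-q+q\chi|^2\le1-2q(1-q)(1-\operatorname{Re}\chi).$$
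The characteristic function of the sum therefore has modulus at most $e^{-ct^2\log j}$ on $[-\pi,\pi]$, for large $j$. Fourier inversion and dominated convergence show that $\sqrt{\log j}\,\tilde P_j(x)$ differs by $o(1)$, uniformly in $x$, from the $N(0,\psi''(\lambda))$ density at $(x-\nu\log j)/\sqrt{\log j}$. □

Call a set $X$ of integers *$(n,B,\eta)$-dense* if it has at least $\eta\sqrt{\log n}$ elements, all within $B\sqrt{\log n}$ of $\nu\log n$.

**Lemma B.4.** *Fix $B,\eta>0$ and $K\in\mathbb N$. With probability tending to one as $n\to\infty$, uniformly over deterministic $(n,B,\eta)$-dense sets $X$, at least $K$ branches $\beta$ of $T_n$ satisfy*
$$\sum_{v\in\beta}e^{-\lambda H_v}\mathbf 1\{H_v\in X\}\ge\frac{n^\gamma}{\log n}.\tag{5}$$

*Proof.* First let $X'$ be $(n,2B,\eta)$-dense, and put $Z=\sum_{v\le n}e^{-\lambda H_v}\mathbf 1\{H_v\in X'\}$. Since $\psi(\lambda)=\gamma$, Lemmas B.2 and B.3 give, for large $n$,
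$$\mathbb EZ\ge\sum_{n/2<j\le n}\mathbb E[e^{-\lambda H_j}]\,\tilde P_j(X')\ge2c_1n^\gamma,\qquad \mathbb EZ^2\le Cn^{2\gamma}.$$
The Paley–Zygmund inequality yields $\Pr(Z\ge c_1n^\gamma)\ge c_2$. The positive constants $c_1,c_2$ depend only on $B$, $\eta$ and the model.

Fix $\delta>0$, and choose $J$ with $\Pr(\mathrm{Bin}(J,c_2)\ge K)\ge1-\delta$. By Lemma B.1(c), there is $\varepsilon>0$ such that the following event has probability at least $1-\delta$ for large $n$: each of the first $J$ branches has size $n'\ge\varepsilon n$ and is attached by an edge of length $y\le1/\varepsilon$.

Condition on the branch partition and these edge lengths. On this event, each set $X-y$ is $(n',2B,\eta)$-dense for large $n$. Thus, independently and with probability at least $c_2$, each of the $J$ branches has sum at least
$$e^{-\lambda/\varepsilon}c_1(\varepsilon n)^\gamma\ge n^\gamma/\log n.$$
The total failure probability is at most $2\delta$. □

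### B.3 The ball around the target

**Proposition B.1 (Upper bound).** *For each $\delta>0$, w.h.p. $\log|\mathcal B|\le\gamma\ell+G_M+\delta\sqrt\ell$.*

*Proof.* Let $v\in\mathcal B$, and let $k$ be the youngest source whose subtree contains $v$. Then $d(g,v)=d(g,k)+d(k,v)$ and $d(g,1)=d(g,k)+H_k$, so $d(k,v)\le H_k$. Write $V^{(k)}(s)$ for the sum of $e^{-sd(k,v)}$ over the subtree of $k$ in $T_M$. For any positive numbers $s_k$,
$$|\mathcal B|\le\sum_{k\in\mathcal M^*}e^{s_kH_k}V^{(k)}(s_k).\tag{6}$$
For fixed $s>0$, Lemmas B.1(b) and B.2 and Jensen's inequality give
$$\mathbb E[I_kV^{(k)}(s)]\le\frac CM\,\mathbb En_k^{1+\psi(s)}\le\frac Ck\,(M/k)^{\psi(s)}.$$
By Markov's inequality, w.h.p.
$$\sum_{k\in\mathcal M^*}V^{(k)}(s)\,(M/k)^{-\psi(s)}\le\ell^2.\tag{7}$$

Put $x_k=(\log k)/\ell$ and $Z_k=\Lambda(k-1)-\kappa\log k$, and define $\Psi(x,s)=s\kappa x+(1-x)\psi(s)$. By (2),
$$\Psi(x,\lambda)=\gamma,\qquad\partial_s\Psi(x,\lambda)=(\kappa+\nu)(x-u).$$
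Fix $\eta>0$. Take $s_k=\lambda$ if $|x_k-u|\le\eta$, and $s_k=\lambda-\varepsilon\operatorname{sign}(x_k-u)$ otherwise. For a small fixed $\varepsilon>0$, Taylor's theorem gives $\Psi(x_k,s_k)\le\gamma-c$ in the second case. Only three values of $s$ occur, so (6) and (7) imply that w.h.p.
$$\log|\mathcal B|\le\log(3\ell^2)+\max_{k\le M}\big\{\ell\,\Psi(x_k,s_k)+s_kZ_k\big\}.$$

Kolmogorov's maximal inequality gives $\max_k|Z_k|=O_p(\sqrt\ell)$. Hence the terms with $|x_k-u|>\eta$ are w.h.p. below $\gamma\ell+G_M$. The remaining terms equal $\gamma\ell+\lambda Z_k$, and the same inequality gives
$$\Pr\Big(\max_{|x_k-u|\le\eta}|\lambda Z_k-G_M|>\tfrac\delta2\sqrt\ell\Big)\le\frac{C\eta}{\delta^2}+o(1),$$
with $C$ independent of $\eta$. Let $M\to\infty$ and then $\eta\to0$. □

**Proposition B.2 (Relatives that mimic a source).** *Fix $\delta>0$ and $K\in\mathbb N$. W.h.p. there are a source $b$, ancestors $a_1,\dots,a_K$ of $b$ (not necessarily distinct), and candidate sets $Q_1,\dots,Q_K$ such that:*

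*(i) the $Q_i$ lie in the subtrees of distinct children of $b$, and none of these subtrees contains $g$;*

*(ii) $d(b,v)=d(b,a_i)$ for all $v\in Q_i$;*

*(iii) $\log|Q_i|\ge\gamma\ell+G_M-\delta\sqrt\ell$.*

*In particular, every $v\in Q_i$ is a non-source with $d(g,v)=d(g,a_i)$.*

*Proof.* Let $k_0=\lfloor M^u\rfloor$ and $n=\lceil M^{1-u}/\ell\rceil$. Let $b$ be the least source exceeding $k_0$. The probability of finding no source in $(k_0,k_0\sqrt\ell\,]$ is the product of $1-q_k$ over this range, which tends to zero. By Lemma B.1(b), the probability that some source $k\le k_0\sqrt\ell$ has $n_k<n$ is at most $k_0\sqrt\ell\cdot n/M\to0$. So w.h.p. $b$ exists and $n_b\ge n$. Its depth is $H_b=\Lambda(M^u)$.

For $k>k_0$, the event $\{b=k\}$ says that the parent of $k$ is at most $k_0$ and that $I_k=1$. The first condition is determined by $T_k$. The probability of the second, given $T_M$, depends only on $n_k$. Consequently, given $b$, $T_b$ and $n_b\ge n$, the $n$ oldest vertices in the subtree of $b$ form a copy $T'$ of $T_n$.

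Put $\delta'=\delta/(2\lambda)$ and
$$X=\{d(b,a):\ a\text{ is an ancestor of }b,\ H_a\le\delta'\sqrt\ell\}\subseteq[H_b-\delta'\sqrt\ell,\,H_b].$$
This set is determined by $b$ and $T_b$. The path from the root to $b$ has w.h.p. order $\ell$ edges, with i.i.d. positive lengths. The law of large numbers therefore gives $|X|\ge\delta'\sqrt\ell/(2\mathbb E\xi)$ w.h.p. Since $\kappa u=\nu(1-u)$, equation (4) gives $H_b=\nu\log n+O_p(\sqrt\ell)$. Thus $X$ is $(n,B,\delta'/(2\mathbb E\xi))$-dense with probability arbitrarily close to one, once $B$ and $M$ are large.

Apply Lemma B.4 conditionally to $T'$. W.h.p., $K+1$ of its branches satisfy (5), with depths measured from $b$. At most one child of $b$ leads to $g$, and we discard its branch. Each remaining branch has at least
$$e^{\lambda(H_b-\delta'\sqrt\ell)}\,n^\gamma/\log n$$
vertices $v$ with $d(b,v)\in X$. Since $|X|\le\ell$ for large $M$, at least a fraction $1/\ell$ of them share one value $d(b,a_i)$. Let $Q_i$ consist of these vertices. As $\lambda H_b=\gamma u\ell+G_M$,
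$$\log|Q_i|\ge\gamma u\ell+G_M-\tfrac\delta2\sqrt\ell+\gamma(1-u)\ell-O(\log\ell),$$
which proves (iii). The last assertion holds because the paths from $g$ to $v$ and to $a_i$ both pass through $b$. □

### B.4 Proofs of Theorem 3.1 and Corollary 3.1

**Lemma B.5.** *Let $E_t$ be the event that some source shares its signature with at least $t$ non-sources. Then $F_r(M,\alpha)\ge t\,(\Pr(E_t)-\alpha)$.*

*Proof.* Condition on the tree and the anchors. Swapping the names of two candidates with equal signatures preserves the law of the naming and leaves the input unchanged. Such candidates therefore have equal conditional probabilities of inclusion. On $E_t$, the conditional expected number of false inclusions is thus at least $t$ times the conditional probability of coverage. Taking expectations,
$$\mathbb E|\hat{\mathcal M}\setminus\mathcal M^*|\ge t\Pr\big(E_t\cap\{\mathcal M^*\subseteq\hat{\mathcal M}\}\big)\ge t\,(\Pr(E_t)-\alpha).\qquad\square$$

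*Proof of Theorem 3.1.* Fix $\delta>0$, write $z=z_{1-\alpha}$, and let $\Phi$ be the normal distribution function. Set
$$t_\pm=\exp\big(\gamma\ell+(\sigma z\pm2\delta)\sqrt\ell\big).$$
Proposition B.2 and (4) give
$$\liminf\Pr(E_{t_-})\ge1-\Phi(z-\delta/\sigma)>\alpha.\tag{8}$$
By Lemma B.5, $F_0(M,\alpha)\ge c\,t_-$ for large $M$.

The $\lceil t_+\rceil$ candidates nearest to $g$ include $\mathcal B\supseteq\mathcal M^*$ whenever $|\mathcal B|\le t_+$, however ties are broken. Proposition B.1 and (4) give
$$\liminf\Pr(|\mathcal B|\le t_+)\ge\Phi(z+\delta/\sigma)>1-\alpha.$$
Thus $F_0(M,\alpha)\le\lceil t_+\rceil$ for large $M$. Letting $\delta\to0$ proves (3).

Finally, $Q_1\subseteq\mathcal B$. The two propositions therefore give $\log|\mathcal B|=\gamma\ell+G_M+o_p(\sqrt\ell)$, and (4) yields the normal limit. □

*Proof of Corollary 3.1.* We have $\gamma=\psi(\lambda)\in(\theta,1)$. Let $\zeta$ equal $0$ with probability $\theta$, and otherwise have the law of $\xi/\kappa$. Then $\mathbb E\zeta=1$, and Jensen's inequality gives $\gamma=\mathbb Ee^{-\gamma\zeta}\ge e^{-\gamma}$. Hence $\gamma\ge\Omega$, with equality exactly when $\zeta$ is constant. □

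### B.5 Proof of Theorem 3.2

*(a)* A target-only procedure can draw the noise itself, form $L$, and run the given procedure. This preserves the joint law of the tree and the output. The expected number of false inclusions is therefore at least $F_0(M,\alpha)$.

*(b)* Fix $\delta>0$, $\varepsilon\in(0,1)$ and $K\in\mathbb N$. Let $E$ be the event that there are objects satisfying (i) and (ii) of Proposition B.2 with every $|Q_i|\ge t_-$. As in (8), $\liminf\Pr(E)\ge\alpha+c_\delta$, where $c_\delta>0$ does not depend on $K$. Condition on a tree in $E$, and fix a choice of these objects.

Given $f_b$, the models in different child subtrees of $b$ are independent. They are also independent of the models at the ancestors of $b$. For $v\in Q_i$, the conditional law of $f_v$ is $\mathsf P^{d(b,a_i)}(f_b,\cdot)$. By stationarity and reversibility, $f_{a_i}$ has this same conditional law. Therefore, given $(f_b,f_g)$, the scores $\mathcal L(f_g,f_v)$ and $\mathcal L(f_g,f_{a_i})$ have a common distribution function $\Gamma_i$.

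Put $U_i=\Gamma_i(\mathcal L(f_g,f_{a_i}))$. Then $\Pr(U_i\le\varepsilon)\le\varepsilon$. By Markov's inequality, at least $K/2$ indices have $U_i>\varepsilon$, except with probability at most $2\varepsilon$.

Let $\omega_i$ be the fraction of $v\in Q_i$ with $\mathcal L(f_g,f_v)\le\mathcal L(f_g,f_{a_i})$. Given $f_b,f_g,f_{a_1},\dots,f_{a_K}$, the variables $\omega_i\in[0,1]$ are independent with means $U_i$. If $U_i>\varepsilon$, then $\omega_i\ge\varepsilon/2$ with conditional probability at least $\varepsilon/2$. So some $\omega_i$ is at least $\varepsilon/2$, except with probability at most $2\varepsilon+(1-\varepsilon/2)^{K/2}$.

A threshold rule that covers all sources includes each $a_i$. It therefore includes at least $\omega_i|Q_i|$ non-sources. Hence
$$\mathbb E|\hat{\mathcal M}\setminus\mathcal M^*|\ge\frac{\varepsilon t_-}2\Big(\Pr(E)-\alpha-2\varepsilon-(1-\varepsilon/2)^{K/2}\Big).$$
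Choose $\varepsilon=c_\delta/8$, and then $K$ with $(1-\varepsilon/2)^{K/2}\le c_\delta/4$. The right side is at least $c\,t_-$ for large $M$. Let $\delta\to0$. □

### B.6 Proof of Theorem 3.3

Let $\mathcal O$ be the set of candidates outside the branch of $T_{M+1}$ that contains $g$. It includes the root. Let $E$ now be the event that no anchor lies in $\mathcal O$. By Lemma B.1(c),
$$\Pr(E)=(1-r/M)\,p_r.$$
We also use the following consequence of Lemma B.1(b):
$$\Pr(k\in\mathcal M^*\text{ and }h_1\text{ lies in the subtree of }k)\le\mathbb E(n_k/M)^2\le C/k^2.\tag{9}$$

*(a) Coverage.* Suppose an anchor $h$ lies in $\mathcal O$. The path from $g$ to $h$ then contains every source, and $y_h(w)\ge d(g,1)$ for every $w\in\mathcal O$. Algorithm 1 thus returns all sources if $|\mathcal O|\ge\varepsilon M$. The probability that $|\mathcal O|<\varepsilon M$ and some anchor lies in $\mathcal O$ is at most $r\varepsilon$. The total failure probability is at most $p_r+r\varepsilon$.

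*(a) False inclusions.* Let $k$ be a non-source on the path from $g$ to $h$. Its subtree contains $h$ and equals $\{w:y_h(w)\ge y_h(k)\}$. Each anchor therefore contributes, in expectation, at most
$$\sum_{k\le M}\mathbb E\Big[\frac{n_k}M\mathbf 1\{n_k\ge\varepsilon M\}\Big]\le C\sum_{k\ge1}\min\Big\{\frac1k,\frac1{\varepsilon k^2}\Big\}\le C_\theta\log(e/\varepsilon)$$
false inclusions, by Lemma B.1(b). If $\alpha>p_r$, take $\varepsilon=(\alpha-p_r)/r$.

*(b) Lower bound.* On $E$, let $b$ be the child of the root whose subtree contains $g$ and all the anchors. By (9), $\Pr(E,\ b>k_1)\le C/k_1$. Fix $k_1$ so that this is at most $(p_r-\alpha)/8$.

Call a child of $k$ *matching* if its edge has the same length as the edge from $k$ to its parent. For each $2\le k\le k_1$, the number of matching children in $T_M$, divided by $D_M$, has an almost surely positive limit. This follows from Lemma B.1(d) and the law of large numbers. Hence there is $c>0$ such that, for large $M$ and with probability at least $(p_r+\alpha)/2$, the event $E$ holds and $b$ has at least $cD_M+r+1$ matching children.

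Discard the at most $r+1$ children whose subtrees contain $g$ or an anchor. Each remaining matching child $v$ is a non-source. For $x\in\{g,h_1,\dots,h_r\}$ it satisfies
$$d(v,x)=d(v,b)+d(b,x)=d(1,b)+d(b,x)=d(1,x).$$
It thus has the signature of the root. Lemma B.5 gives $F_r(M,\alpha)\ge cD_M(p_r-\alpha)/2$.

*(b) Upper bound.* Use only $h=h_1$. Return all candidates within distance $R$ of the path from $g$ to $h$, that is, all $v$ with $d(g,v)-y_h(v)\le R$. Let $o$ be the vertex of this path nearest the root. Every source is within distance $H_o$ of the path. By (9), $o$ has a bounded expected number of ancestors. Since lengths are independent of the shape, $\mathbb EH_o\le C$. By Markov's inequality, the constant $R=\lceil C/\alpha\rceil$ gives coverage at least $1-\alpha$.

Let $N_R(n)$ be the expected number of vertices of $T_n$ within $R$ generations of the root. It is nondecreasing in $n$. By Lemma B.1(a), a vertex $2\le j\le M$ has at most $R$ ancestors with probability at most
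$$\prod_{2\le k<j}(1-q_k)\ \sum_{i=0}^{R-1}\Big(\sum_{2\le k<j}\frac{q_k}{1-q_k}\Big)^i\le Cj^{\theta-1}\ell^{R-1}.$$
Summing over $j$ gives $N_R(M)\le CM^\theta\ell^R$.

Edge lengths are at least one. Every returned vertex therefore lies at most $R$ generations below a candidate $k$ whose subtree contains $g$ or $h$. Given $T_M$, a specified $k$ has this property with probability at most $2n_k/M$. Lemma B.1(b) now gives
$$\mathbb E|\hat{\mathcal M}|\le N_R(M)\sum_{k\le M}\frac{2\,\mathbb En_k}{M}\le CM^\theta\ell^{R+1}.\qquad\square$$
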